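# PrivCoh: Differentially Private Release of the Cohesiveness Distribution of an Attributed Graph

Claude

*Autonomous unpublished manuscript*

The composite cohesiveness of an edge is the Jaccard coefficient of its endpoints plus their attribute similarity. Its distribution drives edge generation in the synthesis framework PrivAGS, which reads it off a synthetic seed graph. We ask how accurately the distribution of the *real* graph can be published when one edge and one attribute value are protected.

Consider graphs with between $m/2$ and $m$ edges, $d$ binary attributes and no degree bound. Assume $(\alpha,\varepsilon)$-Rényi differential privacy with $d^{-1/2}\le\varepsilon\le1$ and $\max\{2,1/\varepsilon\}\le\alpha\le\infty$. We show that the optimal worst-case expected Wasserstein error is

$$\Theta\left(\min\left\{1,\ \frac1{\sqrt{\varepsilon m}}+\frac{\min\{\alpha\varepsilon,\ln(ed)\}^{1/3}}{(\varepsilon d)^{2/3}}\right\}\right).$$

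One efficient mechanism, PrivCoh, attains this rate at all these orders, including pure differential privacy, and can return a synthetic graph. Under a degree bound, we determine the error up to a factor $O(\ln^{3/2}m)$.

CCS Concepts: • **Security and privacy** → **Data anonymization and sanitization**.

Additional Key Words and Phrases: Rényi differential privacy, attributed graph, cohesiveness, minimax error

## 1 Introduction

Linked users of a social network tend to share both friends and traits. The PrivAGS framework of Ye et al. [17] combines the two effects in one edge score, the *composite cohesiveness*, and generates edges with a Markov chain guided by the distribution of this score. Its privacy notion is Rényi differential privacy (RDP) with respect to one edge and one attribute value.

The cohesiveness distribution looks expensive to measure, because one change at a node alters the score of every incident edge. PrivAGS avoids the measurement by computing the distribution on a seed graph generated from noisy degrees. This leaves a basic question: *how accurately can the true cohesiveness distribution be published, and how much does the Rényi relaxation help?*

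**Existing Solutions.** Let the graph have about $m$ edges, maximum degree $\Delta$ and $d$ attributes, and fix the privacy parameters. Noisy histograms of edge features [4, 12] need noise of order $\Delta/m$, which gives nothing once a node touches a constant fraction of the edges. Randomized response on attributes perturbs each debiased similarity by about $d^{-1/2}$. Adding Laplace noise to sorted and grouped values [7, 11] also stops at $d^{-1/2}$, even with the sensitivity bounds proved below. We show that the optimal dependence is $d^{-2/3}$. Three challenges arise.

**Challenge I: How to control a change that touches many edges?** A new edge at $u$ moves $\deg(u)$ Jaccard coefficients, each by at most $1/\deg(u)$, so the total movement is constant. A changed attribute may move all scores, but each by only $1/d$. Hence $k$ quantiles need noise of order $k/m+\sqrt k/d$, while discretization costs $1/k$.

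**Challenge II: How to keep this accuracy under pure differential privacy?** The factor $\sqrt k$ comes from a Gaussian-type analysis. Zou [18] showed that rare large perturbations convert a bound on logarithmic curvature into pure privacy. Two obstacles prevent a direct application: sorting has unbounded curvature, and perturbing one endpoint of an edge amplifies the influence of the other. We prove a curvature bound for logistically smoothed quantiles, and we perturb only a privately selected set of hubs.

**Challenge III: How to prove a lower bound for an unlabeled output?** A distribution does not say which edge produced which score. We build stars whose leaves encode random linear queries about the center, and we give each query its own window of scores.

Our contributions are as follows. They assume binary attributes, $\varepsilon\le1$ and $\alpha\ge\max\{2,1/\varepsilon\}$.

- We propose PrivCoh and bound its error in terms of $m,\Delta,d,\varepsilon$ and $\alpha$ (Theorem 1). To our knowledge, this is the first accuracy guarantee for the cohesiveness distribution.
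- We prove a lower bound for all mechanisms (Theorem 2). For $\varepsilon\ge d^{-1/2}$, it is tight up to constants when $\Delta\ge\max\{\sqrt{\varepsilon m},\varepsilon m/d\}$, and up to $O(\ln^{3/2}m)$ otherwise.
- Without a degree bound, we turn the release into a synthetic graph with the same order of error (Theorem 3).

## 2 Related Work

### 2.1 Attributed Graph Publishing

Jorgensen et al. [12] and Chen et al. [4] publish histograms of attribute patterns on edges. Rutter et al. [16] release connectedness indices, which are averages. Aumüller et al. [2] sketch individual Jaccard similarities, with guarantees that require large sets. EdgeRefine [5] uses Jaccard scores to estimate edge probabilities under edge privacy. Ghazi et al. [9] study per-attribute privacy for tables. None of these works bounds the error of the cohesiveness distribution.

### 2.2 Distribution Publishing

Private Wasserstein estimation, as in [8], assumes that neighboring inputs differ in one sample. Here they may differ in all samples. Sorting before adding noise is due to Hay et al. [11], and grouping the sorted values to Fang and Chang [7]. Tight square-root bounds are known for anonymized histograms [14]. Our Lemmas 6 and 7 follow the hypercube encodings used there and in [1].

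### 2.3 Pure Differential Privacy

Hardt and Talwar [10] showed that pure privacy costs a square-root logarithmic factor for random linear queries. Our Lemma 9 builds on their packings and on reconstruction attacks [6]. Generic purification [13] pays for the output dimension, which here would cancel the gain over Laplace noise. The last step of Section 5.4 is a two-point version of the sparse-mixture argument of Zou [18, Proposition 15], and we include its proof for completeness.

## 3 Preliminaries

### 3.1 Attributed Graphs and Cohesiveness

Fix public integers $m\ge4$, $d\ge2$ and $1\le\Delta\le m$. Graphs are simple and live on a public set of $2m$ nodes; smaller node sets are padded with isolated nodes. Node $u$ has neighbor set $N(u)$ and attributes $\chi_u\in\{-1,1\}^d$.

**DEFINITION 1 (Cohesiveness [17]).** For an edge $uv$, let $f(u,v)=S(u,v)+A(u,v)$, where

$$S(u,v)=\frac{|N(u)\cap N(v)|}{|N(u)\cup N(v)|},\qquad A(u,v)=\frac{1+\langle\chi_u,\chi_v\rangle/d}{2}.$$

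The *cohesiveness distribution* $\Pi_G$ is the law of $f\in[0,2]$ on a uniformly random edge of $G$.

We measure error by the 1-Wasserstein distance $W$. It equals the $L_1$ distance between quantile functions, and also between distribution functions. Convolution does not increase it, and

$$W(\mu,\nu)\ge\int\operatorname{dist}(z,\operatorname{supp}\nu)\,d\mu(z).\tag{1}$$

### 3.2 Differential Privacy for Attributed Graphs

Two graphs are *dimension attribute and edge (DAE) neighbors* [17] if they differ in at most one edge and at most one attribute value. We use "at most," as in edge adjacency [3, 12].

**DEFINITION 2 (DAE RDP [15, 17]).** A mechanism satisfies $(\alpha,\varepsilon)$-DAE RDP if its output densities $p,p'$ on any DAE neighbors obey

$$D_\alpha(p\|p')=\frac1{\alpha-1}\ln\int p^\alpha p'^{\,1-\alpha}\le\varepsilon.$$

The case $\alpha=\infty$ means $p\le e^\varepsilon p'$. This is pure $\varepsilon$-DP, and it implies every finite order.

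Throughout, $0<\varepsilon\le1$ and $\max\{2,1/\varepsilon\}\le\alpha\le\infty$. A graph is *admissible* if it has between $m/2$ and $m$ edges and maximum degree at most $\Delta$. The *error* of a mechanism $\mathcal A$ is the maximum of $\mathbb E\,W(\mathcal A(G),\Pi_G)$ over admissible $G$. Privacy must hold on all graphs.

Table 1. Summary of Notation

| Symbol | Meaning |
|---|---|
| $\theta$ | $\Delta/m$; $\theta=1$ means no degree bound |
| $\Gamma$ | $\varepsilon d\theta$ |
| $L$ | $\ln(ed)$ |
| $\Lambda$ | $\min\{\alpha\varepsilon,L\}$ |
| $\Lambda_0$ | $\min\{\alpha\varepsilon,\ln(e+\varepsilon d)\}$ |
| $\Psi$ | Logistic distribution function $1/(1+e^{-z})$ |

Our bounds use the rate

$$R(\lambda)=\frac1{\sqrt{\varepsilon m}}+\frac{\min\{\Gamma^{1/2},(\lambda\Gamma)^{1/3}\}}{\varepsilon d}.\tag{2}$$

## 4 Overview of PrivCoh

Let $k=\lfloor1/(30R(\Lambda))\rfloor$. If $k=0$, PrivCoh returns the point mass at 1, whose error is at most $1<30R(\Lambda)$. Otherwise it runs three stages. It is in *decoy mode* if $\alpha\varepsilon>L$ and $\Gamma>L^2$.

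**Stage 1: Hub Detection.** Outside decoy mode, the hub set $B$ is empty and every node has cap $c_u=\Delta$. In decoy mode, put

$$D=\frac{\varepsilon dm}{16k^2},\qquad h=\lfloor4m/D\rfloor.$$

Add Laplace noise of scale $8/\varepsilon$ to each degree, and let $B$ be the $h$ nodes with the largest noisy degrees. Set $c_u=\Delta$ on $B$ and $c_u=D$ elsewhere.

**Stage 2: Edge Scoring.** Let $\tau=25L/\varepsilon$ and $\rho=2\tau-1$. For $u\in B$, form $\tilde\chi_u$ by replacing each entry of $\chi_u$, independently with probability $d^{-2}$, by a *decoy* drawn uniformly from $\{-\rho,\rho\}$.

For an edge $e=uv$ with $u\in B$ and $v\notin B$, let $z_e=\langle\tilde\chi_u,\chi_v\rangle/d$. If both or neither of its endpoints are hubs, let $z_e=\langle\chi_u,\chi_v\rangle/d$. Define

$$F_e=S(u,v)+\omega_e\frac{1+g(z_e)}2,\qquad\omega_e=\min\left\{1,\frac{c_u}{\deg(u)},\frac{c_v}{\deg(v)}\right\}.$$

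Here $g(z)=z$ on $[-1,1]$, and $g(z)=\operatorname{sgn}(z)(1+\tanh(|z|-1))$ elsewhere. Thus $g$ is $C^2$, with $|g|\le2$ and $|g'|,|g''|\le1$. All scores lie in $[-1/2,5/2]$, and the weights at $u$ sum to at most $c_u$.

Pad $F$ with zeros to length $M=\max\{|E|,\lceil m/2\rceil\}$, and let $\mu_F$ be its empirical distribution.

**Stage 3: Quantile Release.** Let $Q$ be the quantile function of $\mu_F$ convolved with a logistic variable of scale $1/k$. That is,

$$\frac1M\sum_e\Psi\big(k(Q(\zeta)-F_e)\big)=\zeta,\qquad0<\zeta<1.\tag{3}$$

For $1\le j\le k$, let

$$q_j=k\int_{(j-1)/k}^{j/k}Q(\zeta)\,d\zeta,\qquad y_j=q_j+Z_j/k,$$

where the $Z_j$ are independent standard logistic variables. Clip the $y_j$ to $[0,2]$ and return their empirical distribution.

**Privacy and Utility Analysis.** Sections 5 and 7 prove the two main theorems.

**THEOREM 1.** *PrivCoh satisfies $(\alpha,\varepsilon)$-DAE RDP and has error $O(R(\Lambda))$.*

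**THEOREM 2.** *Every $(\alpha,\varepsilon)$-DAE RDP mechanism has error $\Omega(\min\{1,\theta/\varepsilon,R(\Lambda_0)\})$.*

For small degrees, the standard hierarchical histogram [11] nearly attains the middle term.

**PROPOSITION 1.** *Some pure $\varepsilon$-DP mechanism has error $O((\theta/\varepsilon)\ln^{3/2}m)$.*

PROOF. Split $[0,2]$ into $2^\ell\in[m,2m)$ equal buckets. Give each edge weight $\omega_e$, with all caps equal to $\Delta$, in the bucket of its cohesiveness. A DAE change affects only edges at three nodes, so this histogram has $\ell_1$ sensitivity at most $6\Delta$.

Add Laplace noise of scale $6\Delta(\ell+1)/\varepsilon$ to every dyadic count. Each prefix sum then has expected error $O(\Delta\ell^{3/2}/\varepsilon)$. Divide by the larger of $m/2$ and the noisy total, and return the nearest distribution function in $L_1$. Bucketing adds error $O(1/m)$. ∎

**COROLLARY 1.** *Suppose $\varepsilon\ge d^{-1/2}$. The optimal error is $\min\{1,\theta/\varepsilon,R(\Lambda)\}$ up to a factor $O(\ln^{3/2}m)$, and up to a constant factor if $\Delta\ge\max\{\sqrt{\varepsilon m},\varepsilon m/d\}$. For $\Delta=m$, it is*

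$$\Theta\big(\min\{1,\ (\varepsilon m)^{-1/2}+\Lambda^{1/3}(\varepsilon d)^{-2/3}\}\big).$$

PROOF. We have $\ln(e+\varepsilon d)\ge\max\{1,\frac12\ln d\}\ge L/3$, so $\Lambda_0=\Theta(\Lambda)$. The condition on $\Delta$ gives $R(\Lambda)\le2\theta/\varepsilon$. For $\theta=1$, we have $\Gamma=\varepsilon d\ge1$ and $\Lambda=O(\sqrt\Gamma)$, so the minimum in (2) is $\Theta((\Lambda\Gamma)^{1/3})$. ∎

Thus, without a degree bound, the attribute term grows as $\alpha^{1/3}$ until $\alpha\approx\ln(d)/\varepsilon$. Beyond that order, pure privacy costs only a constant factor more.

**Time Complexity Analysis.** On admissible graphs, triangle listing gives all scores in time $O(md+m^{3/2})$. Stage 3 needs $k-1\le\sqrt m$ monotone one-dimensional root searches for (3), at cost $O(m)$ per evaluation. The $q_j$ then have closed forms. As usual for continuous noise, the privacy analysis assumes exact real arithmetic.

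## 5 Quantile Release

### 5.1 Edge Sensitivity

We first show that an edge change moves the scores by a constant in total, whatever the degrees are.

**LEMMA 1.** *Fix $B$, $\chi$ and $\tilde\chi$. Adding an edge changes $\mu_F$ by at most $16/m$ in $W$.*

PROOF. Let the new edge be $uv$. Only scores at $u$ or $v$ change. For an old edge $uw$, either the numerator or the denominator of $S(u,w)$ increases by one. The denominator is at least $\deg(u)$, so $S(u,w)$ changes by at most $1/\deg(u)$.

The weight $\omega_{uw}$ also changes by at most $1/\deg(u)$, and it multiplies a number of magnitude at most $3/2$. Summing over both endpoints, the old scores move by at most 5 in total.

The new score either replaces a padding zero or is appended. In both cases, mass at most $1/M$ moves by at most 3. The total is at most $8/M\le16/m$. ∎

### 5.2 Smoothed Quantiles

Let $p_F$ be the density of $y$ given $F$, and write $\operatorname{avg}$ for the average over the $M$ entries. Part (b) below is the reason for smoothing: it holds however the scores cluster or cross.

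**LEMMA 2.**

*(a) For all $F,F'$ and $y$, $|\ln p_F(y)-\ln p_{F'}(y)|\le k^2W(\mu_F,\mu_{F'})$.*

*(b) Along any $C^2$ curve $F(a)$,*

$$\left|\partial_a^2\ln p_{F(a)}(y)\right|\le\tfrac32k^3\operatorname{avg}(\dot F^2)+k^2\operatorname{avg}|\ddot F|.$$

*(c) The empirical distribution of $y$ is within expected distance $6/k$ of $\mu_F$.*

PROOF. We have $p_F(y)=\prod_jk\Psi'(k(y_j-q_j))$, where $|(\ln\Psi')'|\le1$ and $|(\ln\Psi')''|\le1/2$.

(a) The left side is at most $k\|q(F)-q(F')\|_1\le k^2\|Q_F-Q_{F'}\|_{L_1}\le k^2W(\mu_F,\mu_{F'})$.

(b) Let $w_e(\zeta)$ be proportional to $\Psi'(k(Q(\zeta)-F_e))$, with $\sum_ew_e=1$. By (3), $d\zeta=\frac kM\sum_e\Psi'(k(Q-F_e))\,dQ$. Therefore

$$\int_0^1w_e\,d\zeta=\frac1M\int_{\mathbb R}k\Psi'(k(Q-F_e))\,dQ=\frac1M.\tag{4}$$

Differentiating (3) in $a$ gives $\dot Q=\sum_ew_e\dot F_e$. Differentiating again and using $|\Psi''|\le\Psi'$ gives

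$$|\ddot Q|\le\sum_ew_e|\ddot F_e|+k\sum_ew_e(\dot F_e-\dot Q)^2\le\sum_ew_e\big(|\ddot F_e|+k\dot F_e^2\big).$$

Both derivatives are bounded uniformly in $\zeta$, so we may differentiate $q_j$ under the integral. Jensen's inequality and (4) yield

$$\|\dot q\|_2^2\le k\operatorname{avg}(\dot F^2),\qquad\|\ddot q\|_1\le k\operatorname{avg}|\ddot F|+k^2\operatorname{avg}(\dot F^2).$$

Finally, $|\partial_a^2\ln p|\le\frac12k^2\|\dot q\|_2^2+k\|\ddot q\|_1$.

(c) The quantile function of $\mu_F$ is monotone with range at most 3, so averaging it on $k$ blocks costs at most $3/k$. Smoothing and output noise each add at most $\mathbb E|Z_1|/k=(2\ln2)/k$. ∎

Now fix one attribute of a node $u$ with cap $\Delta$. Replace its value by a real number $a$ on some edges at $u$, where each affected $z_e$ has the form $\text{const}\pm a/d$. Let $p_a$ be the resulting density, and put $\beta=2k^3\theta/d^2$.

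**LEMMA 3.** *For every $t\ge1$, pointwise,*

$$p_1^{\,t}\,p_{-1}^{\,1-t}\le e^{2\beta t(t-1)}\,p_{2t-1}.$$

*The same holds with all subscripts negated.*

PROOF. On the affected edges, $|\dot F_e|\le\omega_e/(2d)$ and $|\ddot F_e|\le\omega_e/(2d^2)$. Hence $\operatorname{avg}(\dot F^2)\le\theta/(2d^2)$ and $\operatorname{avg}|\ddot F|\le\theta/d^2$. By Lemma 2(b), $\varphi(a)=\ln p_a+\beta a^2/2$ is convex. The claim is a rearrangement of $\varphi(2t-1)\ge t\varphi(1)+(1-t)\varphi(-1)$. ∎

### 5.3 Privacy without Decoys

Since $k\le\sqrt{\varepsilon m}/30$, Lemmas 1 and 2(a) show that an edge change alters $\ln p_F$ by at most $\varepsilon/4$. This also holds in decoy mode, given $B$ and $\tilde\chi$. There are two cases for an attribute change.

*Case $\Gamma\le\Lambda^2$.* The minimum in (2) is $\Gamma^{1/2}$, so $k^2\le\varepsilon d/(900\theta)$. An attribute change moves the scores by at most $\Delta/d$ in total, and so moves $\mu_F$ by at most $2\theta/d$. By Lemma 2(a), the mechanism is pure $\varepsilon$-DP.

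*Case $\Gamma>\Lambda^2$.* Outside decoy mode this forces $\Lambda=\alpha\varepsilon$, so $k^3\le\varepsilon d^2/(27000\alpha\theta)$. Integrating Lemma 3 with $t=\alpha$ bounds the divergence for an attribute change by $2\alpha\beta\le\varepsilon/2$. A further edge change multiplies the second argument of $D_\alpha$ pointwise by at least $e^{-\varepsilon/4}$. This adds at most $\varepsilon/4$.

### 5.4 Privacy with Decoys

We show that decoy mode is pure $\varepsilon$-DP. Here $\Lambda=L$ and $\Gamma>L^2$, so $1/\varepsilon\le d$ and

$$(30k)^3\le\frac{(\varepsilon d)^3}{L\Gamma}\le\left(\frac{\varepsilon d}L\right)^3.$$

The first inequality gives $\beta\le\varepsilon^2/(13500L)$. The second, together with $30k\le\sqrt{\varepsilon m}$, gives $k^2\le\varepsilon d\sqrt{\varepsilon m}/(900L)$. Consequently,

$$2\beta\tau\le\frac\varepsilon8,\qquad D\ge56L\sqrt{m/\varepsilon},\qquad h\rho\le\frac{200Lm}{\varepsilon D}\le D.\tag{5}$$

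The degree vector has $\ell_1$ sensitivity 2, so selecting $B$ costs $\varepsilon/4$. Given $B$, an edge change costs $\varepsilon/4$. It remains to bound an attribute change by $\varepsilon/2$. By Lemma 2(a), moving the scores by a total of at most $2D/d$ costs at most $4k^2D/(dm)=\varepsilon/4$.

*A non-hub changes.* Condition on $\tilde\chi$. The scores of its edges to non-hubs move by at most $D/d$ in total. It has at most $h$ edges to hubs, and each of their scores moves by at most $\rho/d$. By (5), the total is at most $2D/d$.

*A hub changes.* First change the value on its edges to other hubs. The scores move by at most $h/d\le2D/d$, which costs $\varepsilon/4$.

Next change it on the edges to non-hubs, conditioning on all other entries of $\tilde\chi$. The two densities are

$$\bar p_\pm=(1-d^{-2})\,p_{\pm1}+\frac{p_\rho+p_{-\rho}}{2d^2}.$$

Fix $y$. If $p_1\le e^{\varepsilon/4}p_{-1}$, then $\bar p_+\le e^{\varepsilon/4}\bar p_-$. Otherwise, Lemma 3 with $t=\tau$, together with (5), gives

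$$p_\rho\ge p_1e^{(\tau-1)(\varepsilon/4-2\beta\tau)}\ge p_1e^{3L}\ge\frac{8d^2}\varepsilon\,p_1.$$

Hence $p_1\le(\varepsilon/4)\bar p_-$, and $\bar p_+\le p_1+\bar p_-\le e^{\varepsilon/4}\bar p_-$. The reverse inequality is symmetric.

### 5.5 Utility

Let $G$ be admissible. Outside decoy mode, $\mu_F=\Pi_G$.

In decoy mode, let $x=\sqrt{\varepsilon m}\ge30k$, so that $m\le x^2e^L$. By (5), the probability that some degree noise reaches $D/4$ in magnitude is at most

$$2me^{-\varepsilon D/32}\le2x^2e^{L-1.75Lx}\le2x^2e^{-x}\le1/k.$$

Suppose none does. Then every node of degree above $D$ has noisy degree above $3D/4$. Every node with noisy degree above $3D/4$ has degree above $D/2$, and there are at most $h$ such nodes. Thus $B$ contains all nodes of degree above $D$, and every $\omega_e$ equals 1.

A given score involves a decoy with probability at most $1/d\le1/k$. Therefore $\mathbb E\,W(\mu_F,\Pi_G)\le6/k$. Clipping cannot increase the distance to $\Pi_G$, so Lemma 2(c) bounds the error by $12/k\le720R(\Lambda)$. This completes the proof of Theorem 1. ∎

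## 6 Graph Reconstruction

A synthesis framework must return a graph. We show that every distribution is nearly realizable.

**THEOREM 3.** *For every distribution $\nu$ on $[0,2]$, there is an attributed graph $G'$ with $m$ edges and $W(\Pi_{G'},\nu)=O(1/d+1/\sqrt m)$. Hence, for $\Delta=m$, Theorem 1 also holds with a synthetic graph as output.*

PROOF. Take a clique on $s$ nodes. Give its nodes pairwise disjoint sets of $b\le d/s$ positive attributes. Every edge then has cohesiveness $2-2/s-2b/d$. So any value in $I_s=[2-4/s,\,2-2/s]$ is attainable within $2/d$.

Replace $\nu$ by $m$ points of equal mass, at cost $2/m$. Let $s_0$ be the largest power of two not exceeding $\sqrt m$. Cap the points at $2-2/s_0$, at cost at most $4/\sqrt m$.

For $s=s_0,s_0/2,\dots,2$, sort the unused points in $I_s$ and split them into consecutive batches of size $\binom s2$. Represent each batch by one clique whose value is within $2/d$ of the batch minimum. Move the fewer than $\binom s2$ leftover points to $2-4/s\in I_{s/2}$. For $s=2$ nothing is left over.

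The interval $I_s$ has length $2/s$. Apart from the rounding by $2/d$, batching and leftovers therefore each cost at most $s/m$ at level $s$. These costs sum to at most $4/\sqrt m$.

Finally, $1/d+1/\sqrt m\le R(\Lambda)$ when $\theta=1$, and the construction is post-processing. ∎

The graph $G'$ has no open triplets, whatever $\nu$ is. Matching the cohesiveness distribution to this accuracy therefore does not, by itself, preserve the clustering coefficient.

## 7 Optimality Evaluation

We now prove Theorem 2. Fix any $(\alpha,\varepsilon)$-DAE RDP mechanism.

### 7.1 Setup

**LEMMA 4.** *Let $1\le\lambda\le\alpha\varepsilon$. If $G$ and $G'$ are at most $\lambda/\varepsilon$ neighbor steps apart, then every output event $T$ satisfies $\Pr_{G'}[T]\le e^\lambda\Pr_G[T]^{1/4}$.*

PROOF. For one step, Hölder's inequality gives $\Pr_{G'}[T]\le e^\varepsilon\Pr_G[T]^{1-1/\alpha}$ [15]. Iterate this at most $\lambda/\varepsilon\le\alpha$ times, and use $(1-1/\alpha)^\alpha\ge1/4$. The case $\alpha=\infty$ is group privacy. ∎

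Let $t_0=\lfloor1/\varepsilon\rfloor$. The next lemma is Assouad's argument.

**LEMMA 5.** *Let $G_x$, $x\in\{0,1\}^J$, be admissible. Suppose that flipping a bit takes at most $t_0$ steps, and that $W(\Pi_{G_x},\Pi_{G_{x'}})\ge\gamma\|x-x'\|_1$. Then the error is $\Omega(\gamma J)$.*

PROOF. Draw $x$ uniformly, and let $\hat x$ index the distribution nearest to the output. Then $\gamma\|\hat x-x\|_1$ is at most twice the output's distance from $\Pi_{G_x}$. By Lemma 4 with $\lambda=1$, an event of probability at most $e^{-7}$ has probability below $1/2$ after a bit flip. So each bit is decoded wrongly with probability at least $e^{-7}/2$. ∎

### 7.2 Cost of Protecting Edges

**LEMMA 6.** *The error is $\Omega(\min\{1,\theta/\varepsilon,(\varepsilon m)^{-1/2}\})$. In particular, it is $\Omega(1/m)$.*

PROOF. Let $J=\lfloor\min\{\Delta/4,\sqrt{m/(10t_0)}\}\rfloor$, and suppose first that $J\ge1$.

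Take a clique on $J+1$ nodes and $J$ probes, each joined to the whole clique. Give probe $i$ a further $2i-x_i$ pendant leaves. This gadget has at most $5J^2$ edges and maximum degree at most $4J$. Let $G_x$ consist of $t_0$ copies of it and $\lceil m/2\rceil$ isolated edges, with all attribute vectors equal. It is admissible.

The edges from probe $i$ to the clique have mass at least $t_0J/m$, and their Jaccard coefficient is

$$\frac J{2J+1+2i-x_i}.$$

These $2J$ possible values are at least $1/(20J)$ apart. They are also at least that far from $0$ and $(2J-1)/(2J+1)$, the only other coefficients present. By (1), Lemma 5 applies with $\gamma=t_0/(20m)$, and $\Omega(t_0J/m)$ is the claimed bound.

If $J=0$, the claimed bound is $O(\min\{1,t_0/m\})$. Take $\lceil m/2\rceil$ isolated edges with $f=1$, with or without $\min\{t_0,\lfloor m/2\rfloor\}$ further isolated edges with $f=0$. Lemma 5 with one bit finishes the proof. ∎

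### 7.3 Cost of Protecting Attributes

Both remaining constructions use $H=\lfloor1/\theta\rfloor$ disjoint stars with $\Delta$ leaves each. This graph is admissible and has $S=0$ on every edge. Thus $f$ equals one minus the normalized Hamming distance between center and leaf. We write attributes as zeros and ones.

**LEMMA 7.** *For any constant $C_0$, if $\Gamma\le C_0$, the error is $\Omega(\min\{1,\theta/\varepsilon,\Gamma^{1/2}/(\varepsilon d)\})$.*

PROOF. Let $d'=\lfloor d/2\rfloor$, and set

$$J=\max\big\{1,\lfloor\min\{H,d',\sqrt{Hd'/t_0}\}\rfloor\big\},$$

$$a=\min\{\lfloor H/J\rfloor,t_0\},\qquad b=\min\{\lfloor d'/J\rfloor,\lfloor t_0/a\rfloor\}.$$

Then $\min\{Hd'/(4J^2),t_0/2\}\le ab\le t_0$.

For each $i\le J$, give the centers of $a$ stars ones in their first $(2i-x_i)b$ attributes. All other attribute values are zero. Flipping a bit takes $ab$ steps, and (1) gives $\gamma=ab/(Hd)$. By Lemma 5, the error is

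$$\Omega\left(\min\left\{\frac1J,\frac{Jt_0}{Hd}\right\}\right)=\Omega\left(\min\left\{1,\frac\theta\varepsilon,\frac1{\varepsilon d},\frac{\Gamma^{1/2}}{\varepsilon d}\right\}\right).$$

Since $\Gamma\le C_0$, the third term can be dropped. ∎

For large $\Gamma$, each attribute must influence many windows at once. We use random queries for this.

**LEMMA 8.** *There is a constant $C_1\ge1$ with the following property. If $K\ge2$, $s\ge1$ and $r\ge C_1s\ln K$, there are signs $\xi_{i,l,a}$ for $i\in[r]$, $l\in[s]$, $a\in[K]$ such that the sums $Y_i(x)=\sum_l\xi_{i,l,x_l}$, $x\in[K]^s$, satisfy:*

*(a) for each $x$, $|Y_i(x)|>100\sqrt s$ for at most $r/1024$ indices $i$;*

*(b) if $x,x'$ differ in at least $s/16$ positions, then $|Y_i(x)-Y_i(x')|\ge\sqrt s/4$ for at least $r/16$ indices $i$.*

PROOF. Choose the signs independently and uniformly. For fixed $i$, the event in (a) has probability at most $10^{-4}$, by Chebyshev's inequality. The difference in (b) is a sum of $n\ge s/8$ independent signs. By the Paley–Zygmund inequality, its square is at least $n/2$ with probability at least $1/12$.

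The indices $i$ are independent, so each requirement fails with probability $e^{-\Omega(r)}$, by Hoeffding's inequality. There are at most $2K^{2s}$ requirements. ∎

**LEMMA 9.** *There is a constant $C_0$ such that, if $\Gamma\ge C_0$, the error is $\Omega(\min\{\Gamma^{1/2},(\Lambda_0\Gamma)^{1/3}\}/(\varepsilon d))$.*

PROOF. **Parameters.** For small constants $c_1,c_2\le1$, set

$$\lambda=\max\{1,c_1\min\{\Lambda_0,\sqrt\Gamma\}\},\qquad t=\lfloor\lambda/\varepsilon\rfloor,\qquad K=\lceil e^{7\lambda}\rceil,$$

$$s=\lfloor c_2(\Gamma/\lambda^2)^{2/3}\rfloor,\qquad r=\lceil8C_1s\lambda\rceil,\qquad w=\lceil201t\sqrt s\rceil.$$

We choose the constants so that

$$wHr\le d/2,\qquad s\ge1,\qquad2sKt\le d/2.\tag{6}$$

- We have $wHr=O(s^{3/2}\lambda^2/(\varepsilon\theta))=O(c_2^{3/2}d)$, so a small $c_2$ gives the first condition.
- We have $\Gamma/\lambda^2\ge\min\{C_0,c_1^{-2}\}$, so a small $c_1\le1/48$ and a large $C_0$ give the second.
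- We have $st\le d(\varepsilon d)^{-1/3}$ and $K\le e^{8\lambda}\le\max\{e^8,(e+\varepsilon d)^{1/6}\}$. Since $\varepsilon d\ge C_0$, a large $C_0$ gives the third.

Because $t\sqrt s/d=\Omega((\lambda\Gamma)^{1/3}/(\varepsilon d))$, it suffices to prove error $\Omega(t\sqrt s/d)$. If $r>\Delta$, then $t\sqrt s/d\le1/(2Hr)\le1/m$, and Lemma 6 suffices. Assume $r\le\Delta$, and take signs from Lemma 8.

**Construction.** Divide the first $sKt$ attributes into blocks $(l,a)\in[s]\times[K]$ of size $t$. The center of star $j$ encodes a word $x^j\in[K]^s$: it has ones exactly on the blocks $(l,x^j_l)$.

Split the leaves of each star into $r$ groups, each of size at least $\Delta/(2r)$. A leaf in group $(j,i)$ has ones on the blocks with $\xi_{i,l,a}=-1$, and zeros on the other blocks. Its remaining attributes bring its total number of ones to

$$o_{j,i}=sKt+w\big((j-1)r+i\big).$$

This is possible by (6). The leaves do not depend on the words. Group $(j,i)$ has mass at least $1/(2Hr)$, and its *position*, the Hamming distance to its center, is

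$$o_{j,i}+t\,Y_i(x^j).$$

**Separation.** Suppose $\mathbf x=(x^j)_j$ and $\mathbf x'$ differ in at least $Hs/8$ symbols. Then at least $H/16$ of the words differ in at least $s/16$ symbols. By Lemma 8(b), at least $Hr/256$ groups change position by at least $t\sqrt s/4$.

Call a group *stray* if its position is more than $100t\sqrt s$ from $o_{j,i}$. Each input has at most $Hr/1024$ stray groups. Non-stray positions of different groups, under either input, are at least $t\sqrt s$ apart.

From the $Hr/256$ groups, discard those that are stray under $\mathbf x$. Then discard those whose position under $\mathbf x$ is closer than $t\sqrt s/4$ to a stray position under $\mathbf x'$. Each such stray position removes at most one group.

At least $Hr/512$ groups remain. The position of each under $\mathbf x$ is at least $t\sqrt s/4$ from every position under $\mathbf x'$. By (1),

$$W(\Pi_{\mathbf x},\Pi_{\mathbf x'})\ge\frac{t\sqrt s}{4096\,d}.\tag{7}$$

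**Decoding.** Draw $\mathbf x$ uniformly, and let $\hat{\mathbf x}$ index the distribution nearest to the output. Fix all symbols but one. Each of the $K$ resulting graphs is $t$ steps from the graph in which that symbol's block is erased.

Since $\lambda\le\alpha\varepsilon$, Lemma 4 and Jensen's inequality show that the symbol is decoded correctly with probability at most $e^\lambda K^{-1/4}<1/2$. Hence, with probability at least $3/7$, at least one eighth of all symbols are wrong. In that event, (7) places the output at distance at least $t\sqrt s/(8192d)$ from $\Pi_{\mathbf x}$. ∎

Lemma 6 covers the first summand of $R(\Lambda_0)$, and Lemmas 7 and 9 cover the second. Since $\min\{c,a+b\}\le\min\{c,a\}+\min\{c,b\}$, Theorem 2 follows. ∎

## 8 Conclusion

The cohesiveness distribution can be measured privately on the real graph, even when one node touches every edge. For binary attributes, fixed privacy parameters in our range and no degree bound, the optimal error is $\Theta(m^{-1/2}+d^{-2/3})$ at any fixed finite Rényi order. Under pure privacy, the second term gains a factor $\Theta((\ln d)^{1/3})$.

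The results are worst-case rates. We have not optimized constants or run experiments. Logarithmic gaps remain for small degree bounds, and for $\varepsilon<d^{-1/2}$ at large Rényi orders. It also remains to construct an efficient generator that attains our rate while preserving degrees and clustering.
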